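# Cactus Diagrams for a Growing Number of Traces in the SYK Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berkooz, Brukner, Narovlansky and Raz found that the connected average of a fixed number $V$ of traces in the SYK model is given by cactus diagrams, to leading order in $\epsilon=\binom Np^{-1}$. We let $V$ grow with $N$, for Gaussian couplings and even $p$. For moments of bounded even degrees at least four, and $p=o(N/\log N)$, we prove that a vector model of the couplings has relative error at most $C^pV\epsilon$, as long as this quantity is at most $1/2$. For fixed $p$ the order of this error is optimal. Within this range the cactus formula is asymptotically correct if and only if $V=o(\epsilon^{-2/3})$. At the threshold it is multiplied by the moment generating function of the Brownian excursion area. For fixed $p\ge4$ we also prove the cactus formula for connected partition functions, at all fixed positive physical temperatures and for $V=o(N^{p/2-1})$. We do not prove that this last range is optimal.

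## 1 Introduction

The Sachdev–Ye–Kitaev (SYK) model [2] describes $N$ Majorana fermions with random $p$-body couplings. After averaging over the couplings, a product of traces no longer factorizes. In the holographic reading of the model, the connected part of a product of $V$ traces is an amplitude with $V$ boundaries.

Berkooz, Brukner, Narovlansky and Raz [1] showed that these connected parts scale as $\epsilon^{V-1}$, where $1/\epsilon$ is the number of couplings, and that the leading term is a sum over one-particle irreducible cactus graphs. They reproduced this sum by a vector model in which only the overall size of the couplings fluctuates.

Their argument compares individual diagrams and does not control the number of diagrams that are discarded. This matters when the number of traces grows with $N$. It also matters at a fixed physical temperature, where each trace contains of order $N$ insertions of the Hamiltonian. We treat both situations. For moments we locate the value of $V$ at which cactus dominance ends, and find what replaces it. For partition functions we prove that it survives for a polynomial number of traces.

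### 1.1 The model, and earlier results

Let $N$ and $p$ be even, and let $\psi_1,\dots,\psi_N$ be Hermitian matrices of size $2^{N/2}$ with $\{\psi_i,\psi_j\}=2\delta_{ij}$. Write $\Psi_S$ for the ordered product over a set $S$. For $|I|=p$ the matrix $\Phi_I=i^{p/2}\Psi_I$ is Hermitian and unitary. The Hamiltonian is
$$
H=\sqrt\epsilon\sum_{|I|=p}J_I\Phi_I,\qquad \epsilon^{-1}=D=\binom Np,
$$
with independent standard Gaussian $J_I$. We normalize $\operatorname{tr}1=1$, and write $\kappa$ for the joint cumulant. With $X_k=\operatorname{tr}H^k$ and $Z(\beta)=\operatorname{tr}e^{-\beta H}$, set
$$
\begin{aligned}
M(k)&=\mathbb EX_k, & M_c(k_1,\dots,k_V)&=\kappa(X_{k_1},\dots,X_{k_V}),\\
\mathcal Z(\beta)&=\mathbb EZ(\beta), & \mathcal Z_c(\beta_1,\dots,\beta_V)&=\kappa(Z(\beta_1),\dots,Z(\beta_V)).
\end{aligned}
$$
For fixed $p$, a fixed physical temperature corresponds to $\beta=b\sqrt N$.

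Feng, Tian and Wei [3] computed the limiting covariance of two moments and proved a central limit theorem for linear statistics; see also [4]. Pluma and Speicher [5, Theorem 4.1] computed the limit of $\epsilon^{1-V}M_c$. As in [1], both $V$ and the degrees are fixed there.

At physical temperatures, the limiting free energy was obtained for small $b$ in [6], and for all $b$ by He [7]. Kamijima, Nakajima, Noda and Sasaya [8] proved a central limit theorem for $Z(b\sqrt N)$ when $b$ is small. A Gaussian limit does not determine the connected correlators with $V\ge3$, which vanish on its scale.

## 2 Setting and Main Results

We compare the exact correlators with two approximations. Throughout, $z=2\epsilon$, $a_i=k_i/2$ and $A=\sum_ia_i$. The size of the couplings is $h=(\epsilon\sum_IJ_I^2)^{1/2}$, and for integers $a\ge0$,
$$
\gamma_a:=\mathbb Eh^{2a}=\prod_{t=0}^{a-1}(1+zt).
$$
Averaging $X_k$ over all rotations of $J\in\mathbb R^D$ gives $m_kh^k$, where $m_{2a}=M(2a)/\gamma_a$ and $m_k=0$ for odd $k$. For even degrees, the *vector model* is
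$$
M_{\rm vec}=\Gamma(a)\prod_im_{k_i},\qquad \Gamma(a)=\kappa(h^{2a_1},\dots,h^{2a_V}).
$$
This is the model of [1, Section 4], normalized to reproduce the single trace moments exactly. The *cactus sum* of [1] is the lowest order of $\Gamma$ in $\epsilon$, multiplied by $\prod_iM(k_i)$. By Proposition 4 below, it equals
$$
M_{\rm cac}=\mathcal C(a)\prod_iM(k_i),\qquad \mathcal C(a)=z^{V-1}\frac{(A-1)!}{(A-V+1)!}\prod_ia_i. \tag{2.1}
$$

**Theorem 1.** *Fix $K\ge4$, and let $p=p(N)\ge2$ be even with $p=o(N/\log N)$. There is $C_0=C_0(K)$ such that the following holds for large $N$. If $k_1,\dots,k_V\in[4,K]$ are even, $V\ge2$ and $C_0^pV\epsilon\le1/2$, then*
$$
\Big|\frac{M_c}{M_{\rm vec}}-1\Big|\le C_0^pV\epsilon .
$$
*If $p$ is fixed, there is $c=c(p,K)>0$ such that $M_c/M_{\rm vec}-1\ge cV\epsilon$ for large $N$ and $2\le V\le c/\epsilon$.*

This covers fixed $p$ and the double scaled limit $p\propto\sqrt N$. Traces of degree two need no separate treatment. Indeed $X_2=h^2$, and by Gaussian scaling, adding one such trace multiplies each of $M_c$, $M_{\rm vec}$ and $M_{\rm cac}$ by $zA$.

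The cactus sum fails much earlier than the vector model. Let $\mathcal B$ be the area under a standard Brownian excursion of unit length, and put
$$
\lambda=2\epsilon\,(A-V)\Big(\sum_ia_i(a_i-1)\Big)^{1/2}.
$$
For degrees in $[4,K]$ we have $\lambda\asymp\epsilon V^{3/2}$.

**Theorem 2.** *Take any sequence satisfying the hypotheses of the first part of Theorem 1. If $\lambda\to\lambda_0\in[0,\infty]$, then*
$$
\frac{M_c}{M_{\rm cac}}\longrightarrow\mathbb E\,e^{\lambda_0\mathcal B},
$$
*where the right side is $+\infty$ for $\lambda_0=\infty$. In particular, in this range $M_c/M_{\rm cac}\to1$ if and only if $V=o(\epsilon^{-2/3})$.*

For partition functions, the cactus prediction of [1] is
$$
\mathcal Z_{\rm cac}=\sum_{a_1,\dots,a_V\ge1}M_{\rm cac}(2a_1,\dots,2a_V)\prod_i\frac{\beta_i^{2a_i}}{(2a_i)!}.
$$

**Theorem 3.** *Fix an even $p\ge4$ and $0<b_0\le b_1<\infty$. There are $c_0,C>0$ such that, for large $N$, all $\beta_i\in[b_0\sqrt N,b_1\sqrt N]$ and all $2\le V\le c_0N^{p/2-1}$,*
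$$
\Big|\frac{\mathcal Z_c}{\mathcal Z_{\rm cac}}-1\Big|\le\frac{CV}{N^{p/2-1}} .
$$

### 2.1 Plan of the paper

In Section 3 we solve the vector model in terms of lattice paths. The method follows Spencer's enumeration of connected graphs by excursion areas [10]; see also [11]. The exponent $2/3$ is familiar from the double scaling limit of vector models [12].

The main task is to show that the SYK model follows the vector model this far. Section 4 expands the difference in clusters and bounds each cluster by a sum over trees. A radial reduction for cumulants of tensor invariants also appears in [13]. Section 5 proves Theorems 1 and 2. Section 6 proves Theorem 3, using two fermionic estimates from Appendix A.

Constants $c,C>0$ may change from line to line. They never depend on $N$, $V$ or the auxiliary parameter $\delta$, and they depend on $p$ only where $p$ is fixed.

## 3 The Vector Model to All Orders

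We first derive an exact formula for $\Gamma(a)$. We then use it to compare different degree sequences and to take the large $V$ limit.

### 3.1 Forests and lattice paths

Represent trace $i$ by a block of $a_i\ge1$ points, and order all $A$ points in any way. In a *forest*, each point chooses either nothing, with weight $1$, or one earlier point, with weight $z$. The total weight of the forests on any subset of the blocks is the corresponding moment of $h$. Weights factorize over components. Hence $\Gamma(a)$ is the weight of the forests that connect all the blocks, whatever the order.

A *word* is an ordering of $V$ distinguishable block steps, of sizes $a_i-1$, and $\ell=A-V+1$ identical *leaf* steps, of size $-1$. It defines a walk from $0$ to $-1$. Call it an *excursion* if the walk stays nonnegative before its last step. Give an excursion the weight
$$
w=\prod_{\text{leaves}}(1+zs),
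$$
where $s$ is the height from which the leaf step starts. Let $W(a)$ be the mean of $w$ over all excursions.

**Proposition 4.** *For all integers $a_i\ge1$, we have $\Gamma(a)=\mathcal C(a)W(a)$ and $1\le W(a)\le\gamma_A$.*

*Proof.* Put a point of block 1 last in the order. If it chooses nothing or a point of its own block, it does not affect connectivity. If it chooses a point of block $j$, the two blocks may be merged. Therefore
$$
\Gamma(a_1,\dots)=\big(1+z(a_1-1)\big)\Gamma(a_1-1,\dots)+\sum_{j\ne1}za_j\,\Gamma(a_1+a_j-1,\dots),
$$
with block $j$ deleted in the last term. An empty first block gives $1$ if no other block remains, and $0$ otherwise.

Iterate this relation, recording the size of the first block minus one as the height. We get $\Gamma(a)=z^{V-1}\prod_{j\ne1}a_j\sum w$, summed over excursions that begin with block 1. Multiplying by $a_1$ and summing over the choice of the first block gives
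$$
A\,\Gamma(a)=z^{V-1}\prod_ja_j\sum_{\text{excursions}}w .
$$
By the cycle lemma, exactly one of the $A+1$ cyclic shifts of a word is an excursion, namely the one starting after the first minimum. There are thus $A!/\ell!$ excursions, which proves the formula.

Finally, the $t$-th leaf from the end starts at height at most $t-1$, so $w\le\gamma_\ell\le\gamma_A$. ∎

*An example.* For $a=(2,2)$ there are two excursions, of weights $(1+2z)(1+z)$ and $(1+z)^2$. The proposition gives $\Gamma=4z(1+z)(1+\tfrac32z)$, which is indeed $\gamma_4-\gamma_2^2$.

The cycle lemma also lets us sample a uniform excursion by shifting a uniform word. If the word has partial sums $x_0,\dots,x_{A+1}$, then after the shift its $t$-th step starts at height
$$
s_t\in\{x_{t-1}-\min x-1,\ x_{t-1}-\min x\}. \tag{3.1}
$$

### 3.2 Merging traces, and the large $V$ limit

In this subsection $2\le a_i\le K/2$ and $zA\le1$.

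**Lemma 5.** *Let $a'$ be obtained from $a$ by merging disjoint groups of blocks, leaving $V'$ blocks. Then*
$$
\Gamma(a')\le\Big(\frac{e^K}{zV}\Big)^{V-V'}\Gamma(a).
$$
*If a single pair is merged, then also $\Gamma(a')\ge c\,\Gamma(a)/(zV)$.*

*Proof.* Absorb one original block at a time. Each step merges blocks of sizes $x\ge2$ and $2\le y\le K/2$, out of $V''\le V$ blocks. It multiplies $\mathcal C$ by
$$
\frac{x+y}{xy}\,\frac1{z(A-V''+2)}.
$$
This is at most $1/(zV)$, since $A\ge2V$, and it is at least $c/(zV)$.

To compare the factors $W$, take a uniform word and replace its steps $x-1$ and $y-1$ by $x+y-1$ and a leaf. The result is a uniform word for the merged sequence. The partial sums change by $\pm y$ on one interval, so by (3.1) each height changes by at most $y+1$. The new leaf contributes a factor at most $1+zA$. Hence $\log w$ changes by at most $zA(y+2)\le K$. ∎

**Lemma 6.** *If $\epsilon\to0$ and $\lambda\to\lambda_0\in[0,\infty]$, then $W(a)\to\mathbb Ee^{\lambda_0\mathcal B}$.*

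*Proof.* Let $n=A+1$. For a uniform word, $(x_t+t/n)/(n-t)$ is a martingale, with increments $O(1/n)$ during the first half of the word. Azuma's maximal inequality, applied forwards and backwards, gives
$$
\mathbb P\big(\max_t|x_t|>y\sqrt n\big)\le Ce^{-cy^2}. \tag{3.2}
$$
By (3.1), $1\le w\le\exp(C\lambda\max_t|x_t|/\sqrt n)$. This settles the case $\lambda_0=0$, and makes $w$ uniformly integrable when $\lambda_0<\infty$.

If $\lambda_0>0$, then $V\to\infty$. The steps are bounded and exchangeable, and their sum is $-1$. Their sum of squares is $\Sigma^2=\sum_ia_i(a_i-1)+1$. By [14, Theorem 24.1], $x_{\lfloor nt\rfloor}/\Sigma$ converges in law to a Brownian bridge $\mathsf b$.

The argument for (3.2), applied to the centered leaf indicators, shows that the leaf positions become equidistributed in $[0,1]$. Consequently
$$
\frac1{\ell\Sigma}\sum_{\text{leaves}}s\ \Longrightarrow\ \int_0^1(\mathsf b(t)-\min\mathsf b)\,dt .
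$$
The limit has the law of $\mathcal B$, because a bridge shifted cyclically to its minimum is a standard excursion [15]. Also $z\ell\Sigma=\lambda(1+o(1))$.

If $\lambda_0<\infty$, then $zs\le zA\to0$, so $\log w\Rightarrow\lambda_0\mathcal B$. If $\lambda_0=\infty$, use $\log(1+zs)\ge zs/2$ and the fact that $\mathcal B>0$ almost surely. ∎

## 4 Fluctuations Beyond the Vector Model

The part of a trace that the vector model omits is
$$
Y_k=X_k-m_kh^k .
$$
It is a homogeneous polynomial of degree $k$ with zero rotation average. We express $M_c$ through cumulants of the $Y_k$, bound cumulants by derivatives, and then estimate the derivatives.

### 4.1 A cluster expansion

A *cluster* is a set $U$ of at least two traces. Put $\kappa_U=\kappa(Y_{k_i}:i\in U)$ and $B_U=\sum_{i\in U}a_i$. By the symmetry $J\to-J$, $\kappa_U$ vanishes unless $B_U$ is an integer.

**Lemma 7.** *For all degrees $k_i\ge1$,*
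$$
M_c=\sum_\pi P_\pi\prod_{U\in\pi}\kappa_U\prod_{i\notin\cup\pi}m_{k_i}, \tag{4.1}
$$
*where $\pi$ runs over families of disjoint clusters. The empty family contributes $M_{\rm vec}$. In every nonzero term, $0\le P_\pi\le\Gamma(a^\pi)$, where $a^\pi$ is obtained by merging each cluster into one block of size $B_U$. For a single cluster, $P_{\{U\}}=\Gamma(a^{\{U\}})/\gamma_{B_U}$.*

*Proof.* By multilinearity, fix the set of traces that are replaced by $Y_{k_i}$, the others being replaced by $m_{k_i}h^{k_i}$. Since $h$ is independent of $J/|J|$, a homogeneous polynomial $G$ of degree $2B$ satisfies
$$
\mathbb E[h^{2a}G]=\mathbb E[G]\prod_{t=0}^{a-1}\big(1+z(B+t)\big).
$$
Take $G$ to be a product of $Y$'s, and expand $\mathbb EG$ in cumulants. Singletons drop out because $\mathbb EY_k=0$.

Give each cluster $B_U$ points, and place these points first in the order. The product over $t$ is then the weight of the forests in which the cluster points choose nothing. This description holds for every subset of the traces and factorizes over components. So (4.1) holds, with $P_\pi$ the weight of the connected forests of this kind.

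These forests are among those counted by $\Gamma(a^\pi)$. If there is one cluster, the forbidden choices are internal to its block. They do not affect connectivity, and their total weight is $\gamma_{B_U}$. ∎

### 4.2 Bounding a cluster by trees

For a tensor $T$ let $\|T\|$ be the supremum of $|T(v_1,\dots,v_d)|$ over real unit vectors. Given $j\ge2$ and a real polynomial $F(J)$, set
$$
e_d(F)=\mathbb E\|\nabla^dF\|,\qquad \hat e_d(F)=\big(\mathbb E\|\nabla^dF\|^j\big)^{1/j}.
$$

**Lemma 8.** *We have $\hat e_d\le e_d+2\sqrt j\,\hat e_{d+1}$. Moreover, for every $u>0$,*
$$
|\kappa(F_1,\dots,F_j)|\le(j-2)!\,u^{2-j}\prod_{i=1}^j\ \sum_{d\ge1}\frac{u^{d-1}}{(d-1)!}\,\hat e_d(F_i). \tag{4.2}
$$

*Proof.* The Maurey–Pisier inequality [16] gives $\|f-\mathbb Ef\|_{L^j}\le2\sqrt j\,\|\,|\nabla f|\,\|_{L^j}$ for locally Lipschitz $f$. As in [17], apply it to $f=\|\nabla^dF\|$, whose gradient is bounded by $\|\nabla^{d+1}F\|$. This proves the first claim.

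For the second we use the tree formula of Brydges–Kennedy and Abdesselam–Rivasseau [18]:
$$
\kappa(F_1,\dots,F_j)=\sum_{\mathcal T}\int_{[0,1]^{\mathcal T}}ds\ \mathbb E_s\Big[\prod_{\{i,i'\}\in\mathcal T}(\nabla_i\cdot\nabla_{i'})\prod_iF_i(J^{(i)})\Big].
$$
Here $\mathcal T$ runs over trees on $\{1,\dots,j\}$. Under $\mathbb E_s$ the vectors $J^{(i)}$ are jointly Gaussian and each is standard. The covariance of $J^{(i)}$ and $J^{(i')}$ is the identity times the smallest $s_e$ on the path from $i$ to $i'$.

Contracting one leaf of the tree at a time bounds the integrand by $\prod_i\|\nabla^{d_i}F_i(J^{(i)})\|$, where $d_i$ is the degree of $i$. By Hölder's inequality its mean is at most $\prod_i\hat e_{d_i}(F_i)$. There are $(j-2)!/\prod_i(d_i-1)!$ trees with given degrees, and $\sum_i(d_i-1)=j-2$. This gives (4.2). ∎

### 4.3 Hermite components of a trace

Let $\Pi_n$ project onto the Hermite polynomials of degree $n$ in $J$. Write $(k)_n=k!/(k-n)!$ and
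$$
t_{k,n}=(k)_n\,\mathbb E\operatorname{tr}|H|^{k-n}.
$$
We assume $p=o(N/\log N)$. Since $\epsilon\le(p/N)^p$, we have $C^p\epsilon^\alpha\log N\to0$ for all fixed $C,\alpha>0$.

**Lemma 9.** *The component $\Pi_nY_k$ vanishes unless $3\le n\le k$ and $k-n$ is even. For $0\le d\le n$,*
$$
e_d(\Pi_nY_k)\le n^{2pn}\,t_{k,n}\,\min(\epsilon^{n/4},\epsilon^{d/2}), \tag{4.3}
$$
*and the bound with $\epsilon^{n/4}$ also holds for $\|\Pi_nY_k\|_{L^2}$. There is a sequence $\delta_N\to0$, independent of $k$, such that*
$$
e_2(\Pi_4Y_k)\le\delta_N\,t_{k,4}\,\epsilon. \tag{4.4}
$$

The selection rule and the counting by random signs used below also appear in [8]. The gain in (4.4) is what will make long chains in a tree summable.

*Proof.* Let $T=\mathbb E\nabla^nY_k$. With $J'$ an independent copy of $J$,
$$
\Pi_nY_k=\frac1{n!}\,\mathbb E'\,T(J+iJ',\dots,J+iJ'). \tag{4.5}
$$

*Symmetries.* Sign changes and permutations of the fermions act on $J$ by signed permutations, and they preserve $Y_k$. Hence $T$ is supported on *closed* tuples $(I_1,\dots,I_n)$, in which every fermion occurs an even number of times. Also $T_{II}$ is independent of $I$, and $T_{III'I'}$ depends only on $|I\cap I'|$.

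The rotation average of $T$ vanishes, so its full trace is zero. It follows that $T=0$ for $n\le2$, and that $\sum_{I'}T_{III'I'}=0$ for $n=4$. The remaining vanishing statements follow from the degree and parity of $Y_k$.

*Entries.* Each entry of $\nabla^nX_k$ is $\epsilon^{n/2}$ times a sum of $(k)_n$ traces. By Hölder's inequality for matrices, each trace has modulus at most $\operatorname{tr}|H|^{k-n}$.

For even $n$, the rotation average of a symmetric tensor is a multiple of the sum over pairings of Kronecker symbols. The multiple is the full trace divided by $D(D+2)\cdots(D+n-2)$, so it is bounded by the largest entry. Since $1+(n-1)!!\le n^n$,
$$
|T_{I_1\dots I_n}|\le t\,\epsilon^{n/2},\qquad t=n^nt_{k,n}.
$$

*Proof of (4.3).* For independent uniform signs $\sigma_i$, let $f_v=\sum_I|v_I|\prod_{i\in I}\sigma_i$. Bonami's inequality [19] states that $\|f_v\|_{L^n}\le(n-1)^{p/2}|v|$. Hence
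$$
\sum_{\text{closed}}|v^1_{I_1}\cdots v^n_{I_n}|=\mathbb E\prod_{l}f_{v^l}\le(n-1)^{pn/2}\prod_l|v^l|. \tag{4.6}
$$
In particular there are at most $(n-1)^{pn/2}D^{n/2}$ closed tuples. The identity $\mathbb E\|\nabla^d\Pi_nY_k\|_{\rm HS}^2=\|T\|_{\rm HS}^2/(n-d)!$, for the Hilbert–Schmidt norm, gives the bounds with $\epsilon^{n/4}$.

For the bound with $\epsilon^{d/2}$, differentiate (4.5) $d$ times and apply (4.6). Then use $\mathbb E|J+iJ'|^{n-d}\le(2D+n)^{(n-d)/2}\le n^nD^{(n-d)/2}$.

*Proof of (4.4).* The Hessian of $\Pi_4Y_k$ is the centered random matrix
$$
G(J)_{I_1I_2}=\tfrac12\sum_{I_3,I_4}T_{I_1I_2I_3I_4}(J_{I_3}J_{I_4}-\delta_{I_3I_4}).
$$
By Jensen's inequality, $\mathbb E\|G(J)\|\le\mathbb E\|G(J)-G(J')\|$. The difference equals $\sum T_{I_1I_2I_3I_4}g_{I_3}g'_{I_4}$, where $g,g'=(J\mp J')/\sqrt2$ are independent.

Let $\|\cdot\|_{2r}$ be the unnormalized Schatten norm, with $r=\lceil\log N\rceil$. The noncommutative Khintchine inequality [20] bounds $(\mathbb E\|\sum_lg_lG_l\|_{2r}^{2r})^{1/2r}$ by $\sqrt{2r}$ times the larger of the $2r$-norms of the block row and the block column formed by the $G_l$. Applying it twice gives
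$$
\mathbb E\|G\|\le4r\max\big(\|T_{1|3}\|_{2r},\|T_{2|2}\|_{2r}\big).
$$
Here $T_{1|3}$ and $T_{2|2}$ denote $T$ viewed as a matrix with one and two row indices.

The rows of $T_{1|3}$ have disjoint supports. By (4.6) and permutation symmetry, each support has size at most $9^pD$. Thus
$$
\|T_{1|3}\|_{2r}\le D^{1/2r}\,3^pt\epsilon^{3/2}\le3^pt\epsilon^{5/4}.
$$

The matrix $T_{2|2}$ is block diagonal, with blocks labelled by $S=I_1\triangle I_2$. For $|S|=2s>0$ the block has size $\binom{2s}s\binom{N-2s}{p-s}\le D(4p/N)^s$, so its Hilbert–Schmidt norm is at most $t\epsilon(4p/N)^s$. There are at most $N^{2s}\le e^{2rs}$ such blocks. Summing over $s\ge1$, they contribute at most $Ct\epsilon p/N$ to the $2r$-norm.

The remaining block $(T_{III'I'})$ has Hilbert–Schmidt norm at most $t\epsilon$. It is symmetric, commutes with permutations of the fermions, and annihilates constants. The nontrivial irreducible components of the permutation action on $p$-sets have dimensions $\binom Nl-\binom N{l-1}\ge N/2$, for $1\le l\le p$. So every nonzero eigenvalue has multiplicity at least $N/2$, and hence modulus at most $t\epsilon\sqrt{2/N}$. Interpolating with the Hilbert–Schmidt norm, the $2r$-norm of this block is at most $Ct\epsilon N^{-1/2}$.

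Altogether (4.4) holds with $\delta_N=C\log N\,(3^p\epsilon^{1/4}+p/N+N^{-1/2})$. ∎

## 5 Multi-Trace Moments

We now prove Theorems 1 and 2. All degrees in this section are even and lie in $[4,K]$.

### 5.1 Accuracy of the vector model

Wick's theorem gives $M(2a)\le(2a-1)!!$, so $t_{k,n}\le C$. Only $n=4,6,\dots,k$ occur in $Y_k$. By Lemma 9, there is $L=C^p\ge1$ such that
$$
e_1(Y_k)\le L\epsilon,\qquad e_2(Y_k)\le C\delta_N\epsilon+L\epsilon^{3/2}=o(\epsilon),\qquad e_d(Y_k)\le L\epsilon^{d/2}\quad(d\ge3).
$$

Fix $\delta\in(0,1]$ and suppose that $L^4V\epsilon\le\delta^4/100$. For $2\le j\le V$ and large $N$, iterating the first part of Lemma 8 gives, in turn,
$$
\hat e_d\le2L\epsilon^{d/2}\quad(d\ge3),\qquad \hat e_2\le\delta\epsilon,\qquad \hat e_1\le3L\sqrt j\,\epsilon .
$$
Take $u=3L\sqrt j/\delta$ in (4.2), so that $u\sqrt\epsilon\le3\delta/(10L)$. In the sum over $d$, the terms $d=1$ and $d=2$ are each at most $\delta\epsilon u$. The other terms total at most $2L\epsilon u\cdot u\sqrt\epsilon\le\delta\epsilon u$. Therefore every cluster of size $j$ satisfies
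$$
|\kappa_U|\le(j-2)!\,u^2(3\delta\epsilon)^j\le81\,j!\,L^2\epsilon^2(3\delta\epsilon)^{j-2}. \tag{5.1}
$$

We may take $C_0$ so large that $zA\le1$. Jensen's inequality gives $M(k)\ge1$, so $m_k\ge1/2$ for large $N$. Divide (4.1) by $M_{\rm vec}$ and apply Lemma 5. The term $\pi$ is then at most
$$
\prod_{U\in\pi}2^{|U|}\,|\kappa_U|\,\Big(\frac{e^K}{zV}\Big)^{|U|-1}
$$
in modulus. By (5.1), the sum of these factors over the $\binom Vj$ clusters of size $j$ is at most
$$
\Omega_j=CL^2V\epsilon\,(3e^K\delta)^{j-2}.
$$
Dropping the condition that the clusters be disjoint, we obtain
$$
|M_c/M_{\rm vec}-1|\le\exp\Big(\sum_{j\ge2}\Omega_j\Big)-1. \tag{5.2}
$$
Choosing $\delta=e^{-K}/6$, and then $C_0$ large, proves the first part of Theorem 1.

### 5.2 The error is attained

Now let $p$ be fixed. We claim that
$$
\kappa(Y_k,Y_{k'})\ge c\,\epsilon^2. \tag{5.3}
$$

First take $k=k'=4$. Four disjoint sets $S_1,\dots,S_4$ of size $p/2$ give a closed quadruple of distinct sets $I_l=S_l\cup S_{l+1}$, with indices mod 4. There are at least $cD^2$ such quadruples. The trace of a product of the four $\Phi_{I_l}$ is $\pm1$, and is unchanged by cyclic shifts and reversal. So the coefficient of $J_{I_1}J_{I_2}J_{I_3}J_{I_4}$ in $Y_4$ is $8\epsilon^2$ times a sum of three signs, which cannot vanish. This monomial is orthogonal to all other monomials of degree four. Hence $\mathbb EY_4^2\ge c\epsilon^2$.

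For general $k$, expand $\mathbb E\nabla^4X_k$ by Wick's theorem. Except for a fraction $O(1/N)$ of their values, the contracted index sets are disjoint from each other and from the four external sets. They then commute with everything and cancel. Thus, entry by entry,
$$
\mathbb E\nabla^4X_k=\tbinom k4(k-5)!!\ \mathbb E\nabla^4X_4+O(\epsilon^2/N).
$$
There are $O(D^2)$ closed quadruples, and the higher Hermite components are $O(\epsilon^{3/2})$ by Lemma 9. Subtracting rotation averages gives $Y_k=\binom k4(k-5)!!\,Y_4+o(\epsilon)$ in $L^2$. This proves (5.3).

By (5.3), the last statement of Lemma 7 and the lower bound in Lemma 5, the families consisting of a single pair contribute at least $cV\epsilon$ to $M_c/M_{\rm vec}$. By the estimates leading to (5.2), all other nonempty families contribute at most $C\delta V\epsilon+C(V\epsilon)^2$ in modulus. Choosing first $\delta$ and then the upper bound on $V\epsilon$ small completes the proof of Theorem 1. ∎

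### 5.3 The end of cactus dominance

By Proposition 4,
$$
\frac{M_c}{M_{\rm cac}}=\frac{M_c}{M_{\rm vec}}\cdot\frac1{\prod_i\gamma_{a_i}}\cdot W(a),\qquad 1\le\prod_i\gamma_{a_i}\le e^{K^2V\epsilon}.
$$
The first two factors are bounded above and below by positive constants. If $\lambda$ is bounded, then $C_0^pV\epsilon=O(C_0^p\epsilon^{1/3})\to0$, and both factors tend to one. Theorem 2 now follows from Lemma 6. ∎

## 6 Multi-Trace Partition Functions at Physical Temperatures

We turn to Theorem 3. The relevant degrees are now of order $N$, and odd degrees occur as well. We first collect single trace estimates, then bound a cluster summed over its degrees, and finally sum the expansion (4.1). Put
$$
\eta=N^{1/2-p/4},\qquad k_0=N^{p/2}.
$$
Then $\beta_i\epsilon^{1/4}\asymp\eta$, and our assumption reads $V\le c_0\eta^{-2}$. The constant $c_0\le1$ will be taken small.

We use the following lemma, proved in Appendix A.

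**Lemma 10.** *For real $v$,*
$$
\Big\|\sum_Iv_I\Phi_I\Big\|_{\rm op}\le CN^{p/4}|v|. \tag{6.1}
$$
*For $0<\beta\le2b_1\sqrt N$ and all $k,n$,*
$$
\frac{\beta^k}{k!}\|\Pi_nY_k\|_{L^2}\le Ce^{-cn}\mathcal Z(\beta). \tag{6.2}
$$

### 6.1 Single trace estimates and truncation

Gaussian integration by parts gives
$$
\mathcal Z'(\beta)=\beta\int_0^1ds\ \epsilon\sum_I\mathbb E\operatorname{tr}\big(\Phi_Ie^{-s\beta H}\Phi_Ie^{-(1-s)\beta H}\big).
$$
By Hölder's inequality, $0\le\mathcal Z'\le\beta\mathcal Z$ for $\beta\ge0$.

For a lower bound, note that $\epsilon\sum_I\Phi_IH\Phi_I=qH$ with $1-2p^2/N\le q\le1$. The Golden–Thompson inequality and the convexity of $\operatorname{tr}\exp$ bound the integrand below by
$$
\mathcal Z\big((sq+1-s)\beta\big)\ge\mathcal Z(q\beta)\ge e^{-(1-q)\beta^2}\mathcal Z(\beta).
$$
Hence, for $\beta\asymp\sqrt N$ and each fixed $t$,
$$
\beta\mathcal Z'(\beta)\asymp N\mathcal Z(\beta),\qquad \mathcal Z(\beta e^{t/N})\asymp\mathcal Z(\beta). \tag{6.3}
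$$

Let $\mathcal N_i=\beta_i\mathcal Z'(\beta_i)/2$. Under $\mathbb E_\nu$, let the $a_i\ge1$ be independent with laws
$$
\nu_i(a)=\frac{a\,\beta_i^{2a}M(2a)}{(2a)!\,\mathcal N_i}.
$$
By Cauchy–Schwarz and (6.3), $\mathbb E_\nu a_i\ge\mathcal N_i/\mathcal Z(\beta_i)\ge1+c_1N$ for some $c_1>0$. By (6.3), $\mathbb E_\nu e^{ta_i/N}$ is bounded for each fixed $t$.

Set $F_V(x)=\prod_{t=1}^{V-2}(x-t)$, which is convex and nondecreasing for $x\ge V$. By (2.1) and Jensen's inequality,
$$
\mathcal Z_{\rm cac}=z^{V-1}\,\mathbb E_\nu F_V(A)\prod_i\mathcal N_i\ \ge\ (c\eta^4)^{V-1}V^{V-2}\prod_i\mathcal Z(\beta_i). \tag{6.4}
$$

We next truncate the series for each $Z(\beta_i)$ at degree $k_0$. Let $R=\exp(eb_1\sqrt N\|H\|_{\rm op})$. The full and truncated series are bounded by $R$, and their difference by $e^{-k_0}R$.

From $e^{\beta\|H\|_{\rm op}}\le2^{N/2}(Z(\beta)+Z(-\beta))$ and $\mathcal Z(\beta)\le e^{\beta^2/2}$ we get $\mathbb E\|H\|_{\rm op}\le C\sqrt N$. By (6.1), $\|H\|_{\rm op}$ is $CN^{-p/4}$-Lipschitz in $J$. Gaussian concentration therefore gives $\|R\|_{L^V}\le e^{CN}$.

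A cumulant of $V$ variables is at most $V^V$ times the product of their $L^V$ norms. So the truncation changes $\mathcal Z_c$ by at most $V^{V+1}e^{CNV-k_0}$. We have $NV\le c_0k_0$, and (6.4) gives $\mathcal Z_{\rm cac}\ge e^{-NV}$. For small $c_0$ the change is thus at most $e^{-k_0/2}\mathcal Z_{\rm cac}$, which is negligible.

### 6.2 Clusters summed over their degrees

**Proposition 11.** *Fix $\delta\in(0,1]$. For small $c_0$, large $N$, $2\le j\le c_0\eta^{-2}$ and $\beta_i\in[b_0\sqrt N,2b_1\sqrt N]$,*
$$
\sum_{k_1,\dots,k_j\le k_0}|\kappa(Y_{k_1},\dots,Y_{k_j})|\prod_{i=1}^j\frac{\beta_i^{k_i}}{k_i!\,\mathcal Z(\beta_i)}\le C\,(j-2)!\,\eta^6(3\delta\eta^4)^{j-2}.
$$

*Proof.* For one value of $\beta$, write $e_d$ and $\hat e_d$ for the sums of $e_d(Y_k)$ and $\hat e_d(Y_k)$ over $k\le k_0$, with weights $\beta^k/(k!\mathcal Z(\beta))$. Both parts of Lemma 8 pass to these sums. We will show that
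$$
e_1\le C\eta^3,\qquad e_2=o(\eta^4),\qquad e_d\le C^d\eta^{d+3}\quad(d\ge3). \tag{6.5}
$$
The basic identity is
$$
\sum_k\frac{\beta^k}{k!}t_{k,n}=\beta^n\,\mathbb E\operatorname{tr}e^{\beta|H|}\le2\beta^n\mathcal Z(\beta). \tag{6.6}
$$

Suppose first that $d\le\log^2N$. Since $e_d(\Pi_nY_k)\le n^{d/2}\|\Pi_nY_k\|_{L^2}$, the bound (6.2) shows that the components $n>\log^4N$ contribute at most $e^{-c\log^4N}$ to $e_d$. This is smaller than $\eta^{2d+5}$.

By (4.3) and (6.6), a component $3\le n\le\log^4N$ contributes at most
$$
\min\big\{(Cn^{2p}\eta)^n,\ 2n^{2pn}\beta^n\epsilon^{d/2}\big\}.
$$
In this range the first expression decreases at least geometrically in $n$. There are three cases.

- For $d=1$, the first expression gives $e_1\le C\eta^3$.
- For $d=2$, the component $n=3$ contributes at most $C\beta^3\epsilon=o(\eta^4)$. The component $n=4$ contributes $o(\eta^4)$ by (4.4). The others contribute $O(\eta^5)$.
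- For $d\ge3$, use the second expression when $n<2d$ and the first when $n\ge2d$. This gives $e_d\le(Cd)^{Cd}\eta^{2d}\le C\eta^{d+3}$.

Now let $d>\log^2N$. By (6.1) and Hölder's inequality, $e_d(X_k)\le(CN^{-p/4})^dt_{k,d}$. Rotation averaging does not increase $e_d$, so $e_d(Y_k)\le2e_d(X_k)$. With (6.6), this gives $e_d\le4(C\eta)^d\le(2C)^d\eta^{d+3}$. This proves (6.5).

Since $\sqrt j\le\sqrt{c_0}/\eta$, for small $c_0$ the first part of Lemma 8 gives, in turn,
$$
\hat e_d\le2C^d\eta^{d+3}\quad(d\ge3),\qquad \hat e_2\le\delta\eta^4,\qquad \hat e_1\le C_1\eta^3 .
$$
Take $u=C_1/(\delta\eta)$ in (4.2). The terms $d=1$ and $d=2$ are each at most $\delta\eta^4u$. The others total at most $2C\eta^4e^{CC_1/\delta}$, which is smaller than $\delta\eta^4u$ for large $N$. The resulting bound $(j-2)!\,u^2(3\delta\eta^4)^j$ is the claim. ∎

### 6.3 Summing the expansion

Define $\chi(a)=e^{zVa^2}-1$ for $2a\le k_0$, and $\chi(a)=1$ otherwise. For small $c_0$ we have $zVk_0\le1/N$. If all $k_i\le k_0$, it follows that
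$$
\gamma_A\le e^{zA^2}\le\prod_i(1+\chi(a_i)),\qquad 1+\chi(a_i)\le e^{a_i/N}.
$$

Insert (4.1) in the truncated series for $\mathcal Z_c$. For the empty family, Proposition 4 gives $\gamma_A^{-1}\le M_{\rm vec}/M_{\rm cac}\le\gamma_A$. Hence for all even degrees
$$
\big|M_{\rm vec}\mathbf 1_{\{\max k_i\le k_0\}}-M_{\rm cac}\big|\le M_{\rm cac}\Big[\prod_i(1+\chi(a_i))-1\Big].
$$
For a nonempty family we use $m_k\le M(k)$ and $P_\pi\le\mathcal C(a^\pi)\prod_i(1+\chi(a_i))$.

Inside clusters, bound $1+\chi(a_i)$ by $e^{a_i/N}$. Outside them, expand the product and call a trace *marked* if it receives the factor $\chi(a_i)$. Call clusters and marked traces *defects*. The total error is now bounded by a sum of nonnegative terms, one for each nonempty family of disjoint defects.

Consider first the family consisting of one cluster that contains all $V$ traces. Here $P_\pi=1$. By Proposition 11 and (6.4), its contribution is at most $C\eta^2(C\delta)^{V-2}\mathcal Z_{\rm cac}$.

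Every other family leaves $V'\ge2$ blocks after merging. Fix the degrees inside the defects, and let $B$ be half their sum. Let $A'$ be the sum of the $a_i$ outside the defects. We claim that
$$
\mathbb E_\nu F_{V'}(A'+B)\le2\,e^{B/(c_1N)}\,(c_1NV)^{V'-V}\,\mathbb E_\nu F_V(A), \tag{6.7}
$$
where all $V$ terms of $A$ are sampled from $\nu$.

To see this, put $x_0=V+c_1NV$ and $\hat A=\max(A,x_0)$. Then $A'\le\hat A$, and every factor $\hat A-t$ with $t\le V$ is at least $c_1NV$. Therefore
$$
F_{V'}(A'+B)\le F_{V'}(\hat A+B)\le e^{B/(c_1N)}(c_1NV)^{V'-V}F_V(\hat A).
$$
Finally, $F_V(\hat A)\le F_V(A)+F_V(x_0)$, and $F_V(x_0)\le\mathbb E_\nu F_V(A)$ by Jensen's inequality. This proves (6.7).

By (2.1), (6.4) and (6.7), the contribution of the family is at most $2\mathcal Z_{\rm cac}$ times a product of one weight for each defect. A marked trace has weight
$$
\mathbb E_\nu\big[\chi(a_i)e^{a_i/(c_1N)}\big]\le CzVN^2+Ce^{-k_0/(2N)}\le CV\eta^4 .
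$$
A cluster $U$ of size $j$ has weight
$$
(c_1zNV)^{1-j}\sum_{k_i\le k_0}B_U\,e^{(1+1/c_1)B_U/N}\,|\kappa_U|\prod_{i\in U}\frac{\beta_i^{k_i}}{k_i!\,\mathcal N_i}.
$$
Use $B_U\le Ne^{B_U/N}$, and absorb the exponentials by replacing $\beta_i$ with $\beta_ie^{C/N}$. By (6.3) and Proposition 11, the weight is at most
$$
C^j(V\eta^4)^{1-j}(j-2)!\,\eta^6(3\delta\eta^4)^{j-2}.
$$

The sum of the weights of all possible defects is therefore at most
$$
CV^2\eta^4+CV\eta^2\sum_{j\ge2}(C\delta)^{j-2}\le CV\eta^2,
$$
once $\delta$ is small. Dropping disjointness, the relative error is at most $2(e^{CV\eta^2}-1)+C\eta^2\le CV\eta^2$. This proves Theorem 3. ∎

### 6.4 An example: a fixed number of traces

By [7, Theorem 1.1 and Proposition 3.3], the limit $f(b)=\lim N^{-1}\log\mathcal Z(b\sqrt N)$ exists and is differentiable for $b>0$. By convexity the derivatives converge locally uniformly.

Take $\beta_i=x_i\sqrt N$ with fixed $x_i>0$, and put $u_i=x_if'(x_i)/2$. Then $\mathcal N_i\sim Nu_i\mathcal Z(\beta_i)$, and $\mathbb E_\nu e^{ta_i/N}\to e^{tu_i}$ for every $t$. For fixed $V\ge2$, Theorem 3 and (6.4) give
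$$
\frac{\mathcal Z_c(\beta_1,\dots,\beta_V)}{\prod_i\mathcal Z(\beta_i)}\sim\big(2\,p!\,N^{2-p}\big)^{V-1}\Big(\sum_iu_i\Big)^{V-2}\prod_iu_i .
$$
By Cayley's formula, this is a sum over trees on the $V$ boundaries. For $V=2$ and equal temperatures, it agrees with the limiting variance found at high temperature in [8].

## 7 Discussion

For even moments of bounded degree and fixed $p$, the two descriptions proposed in [1] have different ranges of validity. Cactus diagrams stop dominating at $V\asymp\epsilon^{-2/3}$. The diagrams that take over still describe only the overall size of the couplings. The other fluctuation parameters become visible at $V\asymp\epsilon^{-1}$.

For partition functions we have proved only an upper bound on the error. Its leading source is the third Hermite component, which is the parameter $h_3$ of [1]. This suggests that the range in Theorem 3 is optimal when $4$ divides $p$, and can be extended when it does not. We have proved neither statement. Real times, temperatures that tend to zero with $N$, and non-Gaussian couplings are also outside our results.

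## A Two fermionic estimates

We prove Lemma 10. The bound (6.1) is due to Anschuetz, Chen, Kiani and King [9]. We need a version that is uniform in the number of fermions, so we derive both from one inequality.

For every density matrix $\rho$ and real $r$,
$$
\sum_Sr^{|S|}|\operatorname{Tr}\rho\Psi_S|^2\le\sqrt2\,(1+r^2)^{N/2}. \tag{A.1}
$$
Indeed, $\Psi_S^\dagger=(-1)^{s(s-1)/2}\Psi_S$ for $s=|S|$, and $(-1)^{s(s-1)/2}=\operatorname{Re}[(1-i)i^s]$. This identity is familiar from the fermionic partial transpose [21]. It shows that the left side of (A.1) equals
$$
\operatorname{Re}\Big[(1-i)\operatorname{Tr}\Big(\rho\otimes\rho\prod_l(1+ir\,\psi_l\otimes\psi_l)\Big)\Big].
$$
Each factor in the product has norm $\sqrt{1+r^2}$, which proves (A.1). Taking $r=N^{-1/2}$ gives $\sum_I|\operatorname{Tr}\rho\Phi_I|^2\le CN^{p/2}$. Then (6.1) follows by Cauchy–Schwarz.

Let a bar denote entrywise conjugation. The matrices $\sigma_l=\psi_l\otimes\bar\psi_l$ commute and square to one. Put
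$$
\mathcal S=\sum_l\sigma_l,\qquad Q=\sum_I\Phi_I\otimes\bar\Phi_I=\sum_I\prod_{l\in I}\sigma_l ,
$$
and write $\langle\cdot\rangle$ for the expectation in $\rho\otimes\bar\rho$. With $r=\tanh t$, (A.1) gives
$$
\langle e^{t\mathcal S}\rangle\le\sqrt2(\cosh2t)^{N/2}\le\sqrt2e^{Nt^2}.
$$
Averaging over a centered Gaussian $t$ of variance $1/(4N)$ gives $\langle e^{\mathcal S^2/(8N)}\rangle\le2$.

As in [8], Newton's identities give $|Q|\le C(|\mathcal S|+\sqrt N)^p$, because the power sums of the $\sigma_l$ are $\mathcal S$ or $N$. Since $|\mathcal S|\le N$, it follows that $N\epsilon|Q|\le C(1+\mathcal S^2/N)$. Hence, for a small constant $c_2$ and every $\rho$,
$$
\langle e^{c_2N\epsilon|Q|}\rangle\le C. \tag{A.2}
$$

Now let $\zeta$ be complex, with $|\zeta|=\beta$ and $x=\operatorname{Re}\zeta$. By Duhamel's formula, $\partial_{I_1}\cdots\partial_{I_m}Z(\zeta)$ is $(-\zeta\sqrt\epsilon)^m$ times the average of
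$$
\operatorname{tr}\big(e^{-s_0\zeta H}\Phi_{I_1}e^{-s_1\zeta H}\cdots\Phi_{I_m}e^{-s_m\zeta H}\big)
$$
over the simplex $\sum s_l=1$ and over the orderings of the indices. Apply Jensen's inequality to the squared modulus, and sum over the indices. With $G=\zeta H\otimes1+\bar\zeta\,1\otimes\bar H$, Duhamel's formula on the doubled space gives
$$
\|\nabla^mZ(\zeta)\|_{\rm HS}^2\le(\beta^2\epsilon)^m\,\partial_u^m\operatorname{tr}e^{-G+uQ}\big|_{u=0}.
$$

Every matrix $E$ satisfies $|\operatorname{tr}e^E|\le\operatorname{tr}e^{(E+E^\dagger)/2}$ [22, Section IX.3]. Combine this with the Golden–Thompson inequality, and with (A.2) for the Gibbs state at inverse temperature $x$. On the circle $|u|=c_2N\epsilon$ we get $|\operatorname{tr}e^{-G+uQ}|\le CZ(x)^2$. Cauchy's estimate and $\beta^2\le CN$ then give
$$
\|\nabla^mZ(\zeta)\|_{\rm HS}^2\le C\,m!\,C_2^m\,Z(x)^2 .
$$

By (6.1), $\log Z(x)$ is $C\eta$-Lipschitz. Gaussian concentration gives $\mathbb EZ(x)^2\le C\mathcal Z(x)^2\le C\mathcal Z(\beta)^2$. Since $(n)_m\|\Pi_nZ(\zeta)\|_{L^2}^2\le\mathbb E\|\nabla^mZ(\zeta)\|_{\rm HS}^2$, we obtain
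$$
\binom nm\|\Pi_nZ(\zeta)\|_{L^2}^2\le C\,C_2^m\,\mathcal Z(\beta)^2 .
$$
Multiplying by $(2C_2)^{-m}$ and summing over $0\le m\le n$ gives $\|\Pi_nZ(\zeta)\|_{L^2}\le Ce^{-cn}\mathcal Z(\beta)$.

Finally, $(-\beta)^kX_k/k!$ is the $k$-th Fourier coefficient of $Z(\beta e^{i\phi})$, so it obeys the same bound. Passing from $X_k$ to $Y_k$ is an orthogonal projection that commutes with $\Pi_n$. This proves (6.2). ∎
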